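# The Limits of the Risk Envelope Method in Estimation of Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Golubev's method of risk envelope chooses a projection estimate of a linear functional in white Gaussian noise by minimizing, from the data, a sum of moduli of block sums plus a penalty. It was developed for geometric grids of bandwidths $w_k$. For all regular grids, from $w_k=k$ to exponential ones, and all penalties $P_k$ with $P_k/\sqrt{w_k}$ nondecreasing, we give a necessary and sufficient condition for this envelope to be minimizable up to a constant factor. For the penalty $\sqrt{w_k\log w_k}$ the best factor is found exactly. The critical grids are $w_k\approx\exp(b\sqrt k)$, and on them the factor is expressed through the capacity of the Gaussian channel with binary input. On every regular grid we also find the asymptotically smallest penalty in an oracle inequality, under absolute loss, for one estimator that serves all bounded linear combinations of the block sums. For $w_k=k$ this penalty is $(2k^3\log k)^{1/4}$.

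## 1. INTRODUCTION

Suppose that one of the estimates $\hat S^1,\hat S^2,\dots$ of a quantity $S(\theta)$ has to be chosen from the observations. Golubev [1] proposed to do this in two steps. First, one finds a *risk envelope*, i.e., a nonrandom function $L(k,\theta)$ such that

$$\mathbf E_\theta\sup_k\{|\hat S^k-S(\theta)|-L(k,\theta)\}\le0. \tag{1}$$

The risk of any data-driven index $K$ is then at most $\mathbf E_\theta L(K,\theta)$. Second, one looks for an index that brings this quantity close to $\min_kL(k,\theta)$. The idea was later applied to inverse problems in [2]. The two steps pull in opposite directions, since a small envelope may be impossible to minimize from the data. We locate the boundary for the model and the envelopes for which the method was introduced.

We observe

$$X_i=\theta_i+\sigma\xi_i,\qquad i=1,2,\dots,$$

where the $\xi_i$ are independent $\mathcal N(0,1)$ variables, $\sigma$ is known, and $\sum|\theta_i|<\infty$. The functional is $S(\theta)=\sum\theta_i$. For a grid of integers $0=w_0<w_1<\dots$, put

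$$S_j(\theta)=\sum_{w_{j-1}<i\le w_j}\theta_i,\qquad Y_j=\sum_{w_{j-1}<i\le w_j}X_i,\qquad B_k(\theta)=\sum_{j>k}|S_j(\theta)|.$$

The projection estimates are $\hat S^k=\sum_{j\le k}Y_j$, and the envelopes have the form

$$L(k,\theta)=B_k(\theta)+\sigma P_k. \tag{2}$$

In [1] the grid is $w_k=(1+\alpha)^k$, and the unknown $|S_j(\theta)|$ are replaced by $|Y_j|$. Up to the numbering of blocks, Theorem 1 of [1] states that the resulting index satisfies

$$\mathbf E_\theta|\hat S^K-S(\theta)|\le\Big(1+\frac{C\sqrt\alpha}{\gamma}\Big)\min_k\Big\{B_k(\theta)+\sigma\sqrt{(1+\gamma)w_k\log w_k}+5\sigma\sqrt{\frac{w_k}\alpha}\Big\}+C\sigma, \tag{3}$$

where $\gamma$ is a tuning parameter. It is remarked there, without proof, that good methods of envelope minimization can be constructed only for exponentially growing grids.

An informal example shows what goes wrong on a dense grid. Let $w_k=k$, and let the first $k$ components of $\theta$ equal $\pm\sigma a$ with random signs. For small $a$, the Kullback–Leibler divergence of the observations from pure noise is about $ka^4/4$. A rule with risk $O(\sigma)$ at $\theta=0$ can choose an index of order $k$ under pure noise only with probability $O(k^{-1/2})$. It will therefore miss the signal as long as $ka^4/4<\frac12\log k$. The bias term left behind can be as large as $\sigma(2k^3\log k)^{1/4}$, which is much greater than $\sigma\sqrt{k\log k}$.

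For grids satisfying the regularity condition (4) below, we prove the following.

- Theorem 1 describes all penalties, with $P_k/\sqrt{w_k}$ nondecreasing, for which (2) can be minimized up to a constant factor.
- For the penalty $\sqrt{w_k\log w_k}$, exponential growth is not needed. On the grids $w_k\approx\exp(bk^\beta)$ the best factor is $1$ for $\beta>1/2$ and infinite for $\beta<1/2$. For $\beta=1/2$ it is an explicit number in $(1,\infty)$.
- Theorems 2 and 3 give the asymptotically exact smallest penalty in an inequality of type (3) for rules that depend only on the $|Y_j|$, as the rule of [1] does. The same penalty is optimal among all estimators that must serve every functional $\sum\varphi_jS_j(\theta)$, $|\varphi_j|\le1$, at once.

The logarithmic price of adaptation for one linear functional goes back to Lepski [3]; see [4] for the two-point risk inequality and [5] for sharp constants. Oracle inequalities for this problem were studied further in [6–8]. In particular, the pairwise comparisons of [7] attain the penalty $\sqrt{w_k\log w_k}$, up to a constant factor, on any grid. They use the signs of the $Y_j$ and do not minimize (2), so our lower bounds do not apply to them. The use of one estimator for many functionals is the plug-in problem of Bickel and Ritov [9].

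The closest results concern the norm $\|\theta\|_1$ of a $k$-dimensional Gaussian mean. Its detection rate $k^{3/4}$ and the prior with random signs are due to Ingster (see [10]). Tests that tolerate a small signal under the null hypothesis are studied in [11, 12], at a fixed level and up to constant or logarithmic factors. The estimation rate $k/\sqrt{\log k}$ is due to Cai and Low [13], following Lepski, Nemirovski, and Spokoiny [14]. Combining a mixture with a risk constraint at zero appears in [15]. Here we need tolerant tests that keep the exact detection constant at polynomially small levels and for blocks of unequal length. To our knowledge, no lower bounds for the minimization of (2) were previously available.

## 2. ESTIMATION OF LINEAR FUNCTIONALS

### 2.1. Risk Envelope

Put

$$d_k=w_k-w_{k-1},\qquad s_k=\sqrt{d_k},\qquad m_k=w_k/d_k,\qquad \ell_k=\log(ew_k).$$

The number $m_k\ge1$ plays the role of $1/\alpha$. Throughout, the grid is *regular*: for some $D\ge1$,

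$$d_i\le Dd_j\quad\text{and}\quad m_i\le Dm_j\qquad\text{for all }i\le j. \tag{4}$$

This holds for $k^p$, $p\ge1$, and for $\exp(bk^\beta)$, $b,\beta>0$, after rounding and deleting repetitions. Unless stated otherwise, the constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $D$.

The first step of the method puts no restriction on the grid. If $P_k\ge(1+\varepsilon)\sqrt{w_k\ell_k}$, then (2) increased by $C_\varepsilon\sigma$ satisfies (1). To see this, apply the maximal inequality (10) below on each range $(1+\varepsilon)^n\le w_k<(1+\varepsilon)^{n+1}$. We use the word envelope for (2) whatever the penalty.

Let $\xi\sim\mathcal N(0,1)$. For $a\ge0$ put

$$g_a(z)=\log\cosh(az)-a^2/2,\qquad I(a)=\mathbf E\,g_a(a+\xi).$$

Here $e^{g_a}$ is the density of $\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$ with respect to $\mathcal N(0,1)$, and $I(a)$ is the corresponding divergence. Thus $a^2/2-I(a)$ is the capacity of the Gaussian channel with input $\pm a$. Define

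$$U_k(t)=\max\Big\{\sum_{j\le k}s_ja_j:\ a_j\ge0,\ \sum_{j\le k}I(a_j)\le t\Big\}. \tag{5}$$

The results are expressed through two sequences:

$$U_k=U_k(\ell_k/2),\qquad G_k=\sqrt{\frac{w_km_k}{\log(em_k)}}.$$

The first measures the largest bias that can escape detection. The second measures the accuracy with which the bias can be estimated. By Lemma 2 below,

$$U_k\asymp\sqrt{w_k}\,\big[\sqrt{\ell_k}+(m_k\ell_k)^{1/4}\big].$$

### 2.2. Stochastic Minimization of the Risk Envelope

Denote by $c(P)\in[1,\infty]$ the infimum of those $c$ for which there exist an index $K(X)$ and a finite constant $C'$ such that

$$\mathbf E_\theta L(K,\theta)\le c\min_kL(k,\theta)+C'\sigma\qquad\text{for all }\theta. \tag{6}$$

It does not depend on $\sigma$, and it is the same for asymptotically equivalent penalties.

**Theorem 1.** *Let the grid be regular, and let $P_k/\sqrt{w_k}$ be positive and nondecreasing. Then:*

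(a) *$c(P)\ge\max\{1,\limsup_kU_k/P_k\}$, with equality if $G_k=o(P_k)$;*

(b) *$c(P)<\infty$ if and only if $U_k+G_k=O(P_k)$.*

For the penalty of [1] this gives a complete answer. Let $A$ be the inverse function of $I'$.

**Corollary.** *Let the grid be regular, $P_k=\sqrt{w_k\ell_k}$, and $\kappa_k=m_k/\ell_k$. Then*

$$c(P)=\limsup_k\frac{U_k}{\sqrt{w_k\ell_k}}.$$

*This equals $1$ if and only if $\kappa_k\to0$, and it is finite if and only if $\kappa_k$ is bounded. If $\kappa_k\to\kappa\in(0,\infty)$, then*

$$c(P)=2\sqrt\kappa\int_0^1A(yv)\,dv,\quad\text{where $y$ is the root of}\quad 4\kappa\int_0^1I(A(yv))\,\frac{dv}v=1. \tag{7}$$

For $w_k\approx\exp(b\sqrt k)$ we have $\kappa=2/b^2$. On the full grid $w_k=k$, Theorem 1 says that the penalty must be at least of order $k/\sqrt{\log k}$.

### 2.3. Method of Estimating Linear Functionals

If we only want the risk to be small, the term $G_k$ can be avoided. Call a *plug-in estimator* any sequence of statistics $\tilde S=(\tilde S_j(X))$ with $\sum|\tilde S_j|<\infty$ almost surely. Its risk is

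$$R(\tilde S,\theta)=\sup_{|\varphi_j|\le1}\mathbf E_\theta\Big|\sum_j\varphi_j[\tilde S_j-S_j(\theta)]\Big|.$$

The choice $\varphi_j\equiv1$ gives the functional $S(\theta)$.

Our rule is a scheme of Lepski's type built on modified likelihood ratios. Let $F_{a,M}(z)$ equal $\log\cosh(az)$ for $|z|\le a+M$, and continue it along its tangents outside this interval, as in Huber's loss [16]. Normalize it by putting

$$h_{a,M}(z)=F_{a,M}(z)-\log\mathbf E\exp F_{a,M}(\xi).$$

For each $r$, let

$$t_r=\ell_r/2+\ell_r^{3/4},\qquad M_r=\sqrt{2\log(16\ell_r)},$$

and let $a_{1r},\dots,a_{rr}$ attain the maximum in $U_r(t_r)$. With $Z_j=Y_j/(\sigma s_j)$, define

$$\Lambda_{ir}=\sum_{j=i+1}^rh_{a_{jr},M_r}(Z_j).$$

Only a sparse set of indices $r$ is used. Put two indices in one group if they have the same values of $n=\lfloor\ell_r\rfloor$ and of $\lfloor n\log U_r\rfloor$. Let $\mathcal R$ consist of the largest elements of the groups. Finally, put

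$$\hat K=\min\{i\ge1:\ \Lambda_{ir}\le t_r\text{ for all }r\in\mathcal R,\ r>i\},\qquad \hat S_j=Y_j\mathbf 1\{j\le\hat K\}. \tag{8}$$

The index $\hat K$ depends only on the $|Y_j|$.

**Theorem 2.** *On a regular grid, $\hat K$ is finite almost surely, and for all $\theta$ the estimator (8) satisfies*

$$R(\hat S,\theta)\le\rho(\theta)\Big[1+\frac C{\log^{1/5}(e\rho(\theta)/\sigma)}\Big],\qquad\rho(\theta)=\min_k\{B_k(\theta)+\sigma U_k\}. \tag{9}$$

**Theorem 3.** *Let the grid be regular, let $k\ge1$, and let $\tilde S$ be any plug-in estimator with $R(\tilde S,0)\le\sigma\exp\sqrt{\ell_k}$. Then there is a vector $\theta$, with $\theta_i=0$ for $i>w_k$, such that*

$$R(\tilde S,\theta)\ge(1-C\ell_k^{-1/4})\,\sigma U_k.$$

Consequently, if $R(\tilde S,\theta)\le cB_k(\theta)+\sigma P_k$ for all $\theta$ and $k$, with any finite $c$, then $\liminf P_k/U_k\ge1$.

The same conclusion holds for the single functional $S(\theta)$ and any estimate $\sum\tilde S_j$ with $\tilde S_j=\psi_j(|Y_1|,|Y_2|,\dots)Y_j$. Indeed, by Jensen's inequality it suffices to take $\varphi_j=\pm1$ in the definition of $R$. For such an estimate, inserting the signs $\varphi_j$ amounts to changing the signs of the blocks of $\theta$, which preserves $B_k(\theta)$. This covers the rule of [1] with any penalty and with any even function in place of the modulus.

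On a geometric grid, $U_k\sim\sqrt{w_k\log w_k}$. So for each fixed $\alpha$, inequality (9) replaces both extra factors in (3) by $1+o(1)$ as $\rho(\theta)/\sigma\to\infty$. On the full grid,

$$U_k=kI^{-1}\Big(\frac{\ell_k}{2k}\Big)\sim(2k^3\log k)^{1/4}.$$

There the risk of (8) is at most $(1+o(1))$ times the minimum of the envelope $B_k+\sigma U_k$. Yet by Theorem 1 no rule minimizes this envelope, even up to a constant factor.

The proofs do not use that the $d_j$ are integers. The results therefore also hold in the model $Y_j=S_j+\sigma_j\xi_j$, provided that $d_j=\sigma_j^2/\sigma^2\ge1$ satisfy (4).

## 3. AUXILIARY RESULTS

From now on $\sigma=1$. We write $Z_j=\mu_j+\xi_j$, where $\mu_j=S_j/s_j$ and $\xi_j$ now denotes the normalized noise in block $j$.

We use two standard facts [17]. First, $\operatorname{Var}f(\xi)\le\mathbf Ef'(\xi)^2$. Second, if $f$ has Lipschitz constant $b$, then $\mathbf Ee^{\lambda[f(\xi)-\mathbf Ef(\xi)]}\le e^{\lambda^2b^2/2}$. Let $N_i=\sum_{j\le i}[f_j(\xi_j)-\mathbf Ef_j(\xi_j)]$, where $f_j$ has Lipschitz constant $b_j$. Doob's inequality then gives

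$$\mathbf P\Big\{\max_{i\le r}|N_i|>y\Big\}\le2\exp\Big\{-\frac{y^2}{2\sum_{j\le r}b_j^2}\Big\}. \tag{10}$$

Comparison with integrals gives

$$\sum_{j\le k}d_jw_j^{-\beta}\le\frac{w_k^{1-\beta}}{1-\beta}\quad(0<\beta<1),\qquad\sum_{j\le k}\frac1{m_j}\le\ell_k. \tag{11}$$

Put $q(a)=\mathbf E\tanh(a^2+a\xi)$ and $u(a)=\min(a^2,a)$. The formula for $I'$ in the next lemma is a case of the relation between information and mean-square error [18].

**Lemma 1.** *We have $q(a)=\mathbf E\tanh^2(a^2+a\xi)<1$ and $I'(a)=aq(a)$. The functions $q(a)$ and $I(a)/a^2$ are nondecreasing, and $a^2/(1+a^2)\le q(a)\le a^2$. Moreover, $I(a)\ge a^2/2-\log2$ and*

$$\frac{u(a)^2}8\le\frac{a^4}{4(1+a^2)}\le I(a)\le\min\Big\{\frac{a^4}4,\frac{a^2q(a)}2\Big\}. \tag{12}$$

**Proof.** Let $Z=\varphi a+\xi$, where $\varphi$ is a random sign. Then $\mathbf E(\varphi\mid Z)=\tanh(aZ)$. Hence $q(a)=\mathbf E\varphi\tanh(aZ)=\mathbf E\tanh^2(aZ)$, and $1-q(a)$ is the least mean-square error of estimating $\varphi$ from $Z$.

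Adding noise cannot decrease this error, so $q$ is nondecreasing. The best linear estimate has error $1/(1+a^2)$, which gives the lower bound on $q$. The upper bound holds because $\tanh$ is 1-Lipschitz and $\mathbf E\tanh(a\xi)=0$.

Gaussian integration by parts gives

$$I'(a)=\mathbf E(2a+\xi)\tanh(a^2+a\xi)-a=2aq+a(1-q)-a=aq.$$

Thus $I(a)=a^2\int_0^1xq(ax)\,dx$, which yields (12) and the monotonicity of $I(a)/a^2$. The remaining bound follows from $\log\cosh x\ge x-\log2$. △

**Lemma 2.** *For $t>0$, the maximum in (5) is attained at the point determined by*

$$I'(a_j)=\lambda s_j,\qquad\sum_{j\le k}I(a_j)=t.$$

*The function $U_k(t)/\sqrt t$ is nonincreasing, and*

$$2t\le\lambda U_k(t)=\sum_{j\le k}a_j^2q(a_j)\le8t, \tag{13}$$

$$\sqrt{2tw_k}\le U_k(t)\asymp\sqrt{w_k}\,\big[\sqrt t+(m_kt)^{1/4}\big], \tag{14}$$

$$u(a_j)\le Cs_j\sqrt{t/w_j},\qquad j\le k. \tag{15}$$

**Proof.** By Lemma 1, $I'$ increases continuously from $0$ to $\infty$. So the indicated point exists, and by strict convexity of $I$ it is the unique maximizer. The monotonicity in $t$ follows from $I(xa)\le x^2I(a)$ for $x\le1$. Relation (13) follows from $2I\le a^2q\le u^2\le8I$.

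The lower bounds in (14) come from the feasible points

$$a_j=s_j\sqrt{2t/w_k}\qquad\text{and}\qquad a_j=s_j\big[4t/(Dd_kw_k)\big]^{1/4}.$$

For the upper bound, note that $\sum u(a_j)^2\le8t$. By Hölder's inequality, the terms of (5) with $a_j>1$ contribute at most $\sqrt{8tw_k}$. The others contribute at most $(8t)^{1/4}(\sum d_j^{2/3})^{3/4}$. By (4) and (11),

$$\sum_{j\le k}d_j^{2/3}=\sum_{j\le k}d_jw_j^{-1/3}m_j^{1/3}\lesssim w_k^{2/3}m_k^{1/3}.$$

This proves (14).

Since $I'(a)\asymp\min(a^3,a)$, we have $u(a_j)/s_j\asymp\lambda\max\{(\lambda s_j)^{-1/3},1\}$. Hence (4) gives $u(a_i)/s_i\gtrsim u(a_j)/s_j$ for $i\le j$. Therefore

$$8t\ge\sum_{i\le j}u(a_i)^2\gtrsim w_ju(a_j)^2/d_j,$$

which is (15). △

In particular, $1\le\sqrt{w_k\ell_k}\le U_k\le Cw_k$. So $\mathcal R$ contains at most $Cn^2$ indices $r$ with $\lfloor\ell_r\rfloor=n$.

The next lemma shows that truncation makes the likelihood ratio insensitive to large components at almost no loss of power. The normalization of $h_{a,M}$ is essential, since it cancels the first-order effect of the truncation.

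**Lemma 3.** *Let $M\ge1$ and $\delta=8e^{-M^2/2}$. The function $h=h_{a,M}$ satisfies $\mathbf Ee^{h(\xi)}=1$ and $|h'|\le2Mu(a)$. For all $\mu$,*

$$\mathbf Eh(\mu+\xi)\ge(1-\delta)I'(a)|\mu|-\big[aI'(a)-(1-\delta)I(a)\big]. \tag{16}$$

**Proof.** The first claim is the normalization. The second follows from $|h'|\le a\tanh(a(a+M))$.

Put $\Delta(z)=\log\cosh(az)-F_{a,M}(z)$. This function is even and convex, vanishes for $|z|\le a+M$, and satisfies $|\Delta'|\le a$ and $\Delta''\le a^2$. With $x=(|\xi|-M)_+$, we get

$$0\le\Delta(a+\xi)\le\min(a^2x^2/2,\ ax).$$

Since $\mathbf P\{x>y\}\le e^{-M^2/2}e^{-y^2/2}$ for $y\ge0$, it follows that

$$\tfrac12\mathbf E\Delta^2(a+\xi)\le u(a)^2e^{-M^2/2}\le\delta I(a).$$

Because $e^{g_a}$ is a likelihood ratio and $\Delta$ is even,

$$h=g_a-\Delta-\log\mathbf Ee^{-\Delta(a+\xi)}.$$

Let $H(\mu)=\mathbf Eh(\mu+\xi)$. The inequality $\log\mathbf Ee^{-\Delta}\le-\mathbf E\Delta+\frac12\mathbf E\Delta^2$ gives $H(a)\ge(1-\delta)I(a)$.

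Next, $H'(a)=I'(a)-\mathbf E\Delta'(a+\xi)$, and $\mathbf E\Delta'(a+\xi)=\int_0^a\mathbf E\Delta''(v+\xi)\,dv$. The bounds on $\Delta'$ and $\Delta''$ give

$$0\le\mathbf E\Delta'(a+\xi)\le\min(a^3,a)\,\mathbf P\{|\xi|>M\}\le\delta I'(a).$$

Finally, $H$ is even and convex, so $H(\mu)\ge H(a)+H'(a)(|\mu|-a)$. This yields (16). △

In the next two lemmas $\theta$ and $k$ are fixed, and $\rho=B_k+U_k\ge1$. Put $\omega(\rho)=\rho\log^{-1/5}(e\rho)$, which is increasing for $\rho\ge1$. Define $x_0\ge1$ and $n_0$ by

$$\sqrt{x_0}\,\log^{1/5}(ex_0)=\rho,\qquad n_0=\log(ex_0).$$

Then $x_0\ge w_k$. Also $x_0\ge\rho$, so that $\sqrt{x_0}\le\omega(\rho)$.

**Lemma 4.** *The index $\hat K$ is finite almost surely, and*

$$\mathbf P_\theta\{\ell_{\hat K}\ge n\}\le Cn^{-3}e^{-n/2}\qquad\text{for integers }n>n_0, \tag{17}$$

$$\mathbf E_\theta(B_{\hat K}-\rho)_+\le C\omega(\rho). \tag{18}$$

**Proof.** Let $i$ be the first index with $\ell_i\ge n$. Then $i>k$ and $B_{i-1}\le\rho\le\sqrt{w_i}\,\ell_i^{1/5}$. If $\hat K\ge i$, including the case $\hat K=\infty$, then $\Lambda_{i-1,r}>t_r$ for some $r\in\mathcal R$ with $r\ge i$.

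By Lemma 3 and (15), replacing $Z_j$ by $\xi_j$ changes $\Lambda_{i-1,r}$ by at most

$$\sum_{j=i}^r2M_ru(a_{jr})\frac{|S_j|}{s_j}\le CM_r\sqrt{\frac{t_r}{w_i}}\,B_{i-1}\le CM_r\ell_r^{7/10}.$$

After this replacement the exponential of the sum has mean one. By Markov's inequality,

$$\mathbf P_\theta\{\Lambda_{i-1,r}>t_r\}\le\exp\{-\ell_r/2-\ell_r^{3/4}+CM_r\ell_r^{7/10}\}\le C\ell_r^{-5}e^{-\ell_r/2}.$$

Summing over $r\in\mathcal R$, $r\ge i$, proves (17) and the finiteness of $\hat K$.

To prove (18), let $r$ be the largest index in the group of $k$. Then

$$r\ge k,\qquad\ell_r\le\ell_k+1,\qquad U_r\le(1+C/\ell_k)U_k.$$

Let $\lambda$ correspond to $U_r(t_r)$ in Lemma 2. In Lemma 3 we now have $\delta=1/(2\ell_r)$. The bracket in (16) is nonnegative, so for every $i<r$,

$$\mathbf E_\theta\Lambda_{ir}\ge(1-\delta)\lambda(B_i-B_r)-\lambda U_r(t_r)+(1-\delta)t_r.$$

Put $\zeta=\max_{i<r}|\Lambda_{ir}-\mathbf E_\theta\Lambda_{ir}|$. We apply (10) to the summands in reverse order. Lemma 3 and (12) then give $\mathbf E_\theta\zeta\le CM_r\sqrt{t_r}$.

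If $\hat K<r$, then $\Lambda_{\hat Kr}\le t_r$, and hence

$$(1-\delta)\lambda(B_{\hat K}-B_r)\le\lambda U_r(t_r)+\delta t_r+\zeta.$$

By (13), $1/\lambda\le U_r(t_r)/t_r$. Therefore

$$B_{\hat K}\le B_k+\frac{1+\delta+\zeta/t_r}{1-\delta}\,U_r(t_r).$$

This inequality is trivially true for $\hat K\ge r$ as well. Lemma 2 gives $U_r(t_r)\le(1+\ell_r^{-1/4})U_r$. Thus

$$\mathbf E_\theta(B_{\hat K}-\rho)_+\le C\ell_k^{-1/4}U_k\le C\omega(U_k)\le C\omega(\rho),$$

where we used $\log(eU_k)\le C\ell_k$. △

**Lemma 5.** *Let $\zeta_1,\zeta_2,\dots$ be nonnegative random variables with $\mathbf P_\theta\{\zeta_n>ye^{n/2}\}\le C_1e^{-y/C_1}$ for all $y\ge0$. Then, for any integer $p\ge0$,*

$$\mathbf E_\theta\max_{n\le\ell_{\hat K}+p}\zeta_n\le C(C_1,p,D)\,\omega(\rho).$$

**Proof.** The maximum is at most

$$\sum_{n\le n_0+p}\zeta_n+\sum_{n>n_0}\zeta_{n+p}\mathbf 1\{\ell_{\hat K}\ge n\}.$$

The first sum has mean $O(\sqrt{x_0})$. Put $y_n=C_1ne^{(n+p)/2}$. By (17), the $n$th term of the second sum has mean at most

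$$y_n\mathbf P_\theta\{\ell_{\hat K}\ge n\}+\mathbf E_\theta(\zeta_{n+p}-y_n)_+=O(n^{-2}+e^{-n/2}).$$

It remains to recall that $1\le\sqrt{x_0}\le\omega(\rho)$. △

We now construct the prior for the lower bounds involving $U_k$. Let $\ell_k\ge256$, put $t=\ell_k/2-\ell_k^{3/4}\ge\ell_k/4$, and let $a_j$ attain the maximum in $U_k(t)$. Take independent random signs $\varphi_1,\dots,\varphi_k$. Let $\theta^\varphi$ equal $\varphi_ja_j/s_j$ on block $j\le k$ and vanish elsewhere, so that $S_j(\theta^\varphi)=\varphi_js_ja_j$. Denote by $\mathbf Q$ the joint law of $(\varphi,X)$.

**Lemma 6.** *We have $U_k(t)\ge(1-2\ell_k^{-1/4})U_k$. For every event $\mathcal A$ determined by $X$,*

$$\mathbf Q(\mathcal A)\le16\ell_k^{-1/2}+\sqrt{ew_k}\,\exp(-\ell_k^{3/4}/2)\,\mathbf P_0(\mathcal A).$$

**Proof.** The first claim follows from the monotonicity of $U_k(t)/\sqrt t$.

The law of $X$ under $\mathbf Q$ has density $e^\Lambda$ with respect to $\mathbf P_0$, where $\Lambda=\sum_{j\le k}g_{a_j}(Z_j)$. Under $\mathbf Q$, the variable $\Lambda$ has mean $t$. Its variance is at most $\sum a_j^2q(a_j)\le8t$. Now use

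$$\mathbf Q(\mathcal A)\le\mathbf Q\{\Lambda>y\}+e^y\mathbf P_0(\mathcal A)$$

with $y=t+\ell_k^{3/4}/2$, together with Chebyshev's inequality. △

The last lemma is a Fourier version of the approximation and moment-matching arguments of [13, 14].

**Lemma 7.** (a) *For each $T>0$ there is an even function $f_T$, with Lipschitz constant at most $e^{T^2/2}$, such that $\big|\mathbf Ef_T(\mu+\xi)-|\mu|\big|\le1/T$ for all $\mu$.*

(b) *For each $\varepsilon\in(0,1)$ there are random variables $V^0,V^1$, independent of $\xi$, with*

$$\mathbf E|V^0|\le C\varepsilon^2,\qquad\mathbf P\{|V^1|\ne\varepsilon\}\le C\varepsilon^2,$$

*such that for all $T\ge1$ the total variation distance between the laws of $V^0/T+\xi$ and $V^1/T+\xi$ is at most $Ce^{-T^2/4}$.*

**Proof.** (a) Take

$$f_T(z)=|z|-\frac2\pi\int_0^T\frac{e^{x^2/2}-1}{x^2}\cos(xz)\,dx.$$

The Lipschitz bound follows from $(e^{x^2/2}-1)/x\le xe^{x^2/2}/2$. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos xz)x^{-2}dx$ gives

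$$\mathbf Ef_T(\mu+\xi)-|\mu|=\frac2\pi\int_T^\infty\frac{1-e^{-x^2/2}}{x^2}\cos(x\mu)\,dx.$$

This is at most $1/T$ in modulus.

(b) Fix a real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $\nu=\frac12\delta_\varepsilon+\frac12\delta_{-\varepsilon}-\delta_0$, where $\delta_x$ is the unit mass at $x$, and put $v=\nu*\chi$. Then $\int v=0$, and Taylor's formula gives $\int(1+|x|)|v(x)|\,dx\le C\varepsilon^2$.

The positive measures

$$\delta_0+v_+(x)\,dx\qquad\text{and}\qquad\tfrac12\delta_\varepsilon+\tfrac12\delta_{-\varepsilon}+v_-(x)\,dx$$

have equal mass. Normalize them to obtain the laws of $V^0$ and $V^1$. The first two claims are immediate.

The difference of these laws is proportional to $\nu-\nu*\chi$, so their characteristic functions agree on $[-1,1]$. By Fourier inversion, the densities of $V^0/T+\xi$ and $V^1/T+\xi$ differ everywhere by at most $e^{-T^2/2}$. Both have first absolute moments at most $C$. Their $L_1$-distance is therefore at most $2ye^{-T^2/2}+C/y$ for any $y>0$. Take $y=e^{T^2/4}$. △

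## 4. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** We write $L(i)$ for $L(i,\theta)$.

*Lower bound in (a).* We have $c(P)\ge1$ because $\min_iL(i)$ is unbounded in $\theta$.

Suppose that (6) holds. At $\theta=0$ it gives $\mathbf E_0P_K<\infty$, and so $\mathbf E_0\sqrt{w_K}<\infty$. For $\mathcal A=\{w_K>w_k/\ell_k\}$ we get $\mathbf P_0(\mathcal A)=O(\sqrt{\ell_k/w_k})$. Lemma 6 then gives $\mathbf Q(\mathcal A)\to0$ as $k\to\infty$. Outside $\mathcal A$, by (14) and (4),

$$B_K(\theta^\varphi)=U_k(t)-\sum_{j\le K}s_ja_j\ge U_k(t)-U_K(t)\ge(1-C\ell_k^{-1/2})U_k(t).$$

On the other hand, $L(k,\theta^\varphi)=P_k$. Averaging (6) over $\varphi$ gives $(1-o(1))U_k\le cP_k+C'$. Since $P_k\to\infty$, it follows that $c\ge\limsup U_k/P_k$.

*Upper bounds.* Let $c_1>\max\{1,\limsup U_k/P_k\}$ be finite, and let $\eta>\limsup G_k/P_k$. Put $T_j=\frac12\sqrt{\log(em_j)}$. Estimate $B_0-B_i=\sum_{j\le i}|S_j|$ by

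$$\Gamma_i=\sum_{j\le i}s_jf_{T_j}(Z_j).$$

The function $m/\log(em)$ increases for $m\ge1$. Hence Lemma 7(a), (4), and (11) give

$$|\mathbf E_\theta\Gamma_i-B_0+B_i|\le2\sum_{j\le i}\frac{d_j}{\sqrt{w_j}}\sqrt{\frac{m_j}{\log(em_j)}}\le CG_i.$$

Let $\zeta_n$ be the maximum of $(|\Gamma_i-\mathbf E_\theta\Gamma_i|-G_i)_+$ over the indices $i$ with $\lfloor\ell_i\rfloor=n$, or zero if there are none. Let $r$ be the last such index. By (4), all these indices satisfy $m_i\ge m_r/(eD)$, so $G_i\gtrsim e^{n/2}m_r^{1/4}$. The squared Lipschitz constants of the terms of $\Gamma_r$ sum to at most

$$\sum_{j\le r}d_j(em_j)^{1/4}\lesssim e^nm_r^{1/4}.$$

Hence, by (10),

$$\mathbf P_\theta\{\zeta_n>ye^{n/2}\}\le2\exp\Big\{-\frac{(y+m_r^{1/4})^2}{Cm_r^{1/4}}\Big\}\le2e^{-y/C}.$$

Fix an integer $p\ge1$ and put $W=\max_{n\le\ell_{\hat K}+p}\zeta_n$. Let $K$ be the first minimizer of $P_i-\Gamma_i$ over the finite set $J=\{i\ge1:\ell_i\le\ell_{\hat K}+p\}$. For $i\in J$,

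$$|P_i-\Gamma_i+B_0-L(i)|\le C_0G_i+W\le C_0\eta L(i)+W+O(1).$$

Here $C_0$ depends only on $D$, and $O(1)$ denotes constants independent of $\theta$ and of the indices. Consequently,

$$(1-C_0\eta)L(K)\le(1+C_0\eta)\min_{i\in J}L(i)+2W+O(1). \tag{19}$$

Let $k$ minimize $L$, and put $\rho=B_k+U_k\le c_1L(k)+O(1)$. If $k\in J$, the minimum in (19) equals $L(k)$. Otherwise $w_{\hat K}<e^{-p}w_k$, so that $P_{\hat K}\le e^{-p/2}P_k$ and

$$L(\hat K)\le\rho+e^{-p/2}P_k+(B_{\hat K}-\rho)_+.$$

In both cases,

$$\min_{i\in J}L(i)\le(c_1+e^{-p/2})L(k)+(B_{\hat K}-\rho)_++O(1).$$

By Lemmas 4 and 5, the variables $(B_{\hat K}-\rho)_+$ and $W$ have means $O(\omega(\rho))$. For any $\varepsilon>0$, this is at most $\varepsilon\rho+O(1)$. Since $\varepsilon$ and $p$ are arbitrary, (19) yields

$$c(P)\le\frac{1+C_0\eta}{1-C_0\eta}\,c_1\qquad\text{whenever }C_0\eta<1. \tag{20}$$

If $G_k=o(P_k)$, then $\eta$ can be arbitrarily small, and equality in (a) follows. If $U_k+G_k=O(P_k)$, then (20) applies to the penalty $bP_k$ with a large constant $b$. The envelopes with penalties $P_k$ and $bP_k$ differ by a factor of at most $b$, so $c(P)<\infty$.

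*Necessity in (b).* By (a), it remains to show that (6) is impossible if $p_k=P_k/G_k$ has lower limit zero. Consider only those $k$ for which $p_k=\min_{i\le k}p_i$. Along them $p_k\to0$. Also $m_k\to\infty$, because $P_k/\sqrt{w_k}$ is bounded away from zero.

Let $\mathcal J=\{j\le k:w_j>w_k/2\}$. By (4), $d_j\asymp d_k$ on $\mathcal J$. Hence

$$|\mathcal J|\asymp m_k,\qquad\sum_{j\in\mathcal J}s_j\asymp\sqrt{w_km_k},\qquad P_j\ge p_kG_j\gtrsim P_k\quad(j\in\mathcal J).$$

Apply Lemma 7(b) with $\varepsilon=p_k^{2/3}$ and $T=3\sqrt{\log(em_k)}$. Consider two priors under which $\theta$ is constant on blocks, with $S_j=s_jV_j/T$ for $j\in\mathcal J$ and $S_j=0$ otherwise. The $V_j$ are independent copies of $V^0$ under the first prior and of $V^1$ under the second.

Denote the joint laws of $(\theta,X)$ by $\mathbf Q^0$ and $\mathbf Q^1$. The statistics $Z_j$, $j\in\mathcal J$, are sufficient. So the total variation distance between the two laws of $X$ is at most $C|\mathcal J|e^{-T^2/4}\to0$.

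Let $\mathcal A=\{w_K>w_k/2\}$. On this event $L(K)\gtrsim P_k$. Under $\mathbf Q^0$, the mean of $L(1)$ is at most

$$P_1+C\varepsilon^2G_k=P_1+Cp_k^{1/3}P_k=o(P_k).$$

So (6) implies $\mathbf Q^0(\mathcal A)\to0$, and hence $\mathbf Q^1(\mathcal A)\to0$.

Outside $\mathcal A$ we have $L(K)\ge\sum_{j\in\mathcal J}|S_j|$. By Markov's inequality, with $\mathbf Q^1$-probability tending to one,

$$\sum_{j\in\mathcal J}|S_j|\ge\frac\varepsilon{2T}\sum_{j\in\mathcal J}s_j\gtrsim\varepsilon G_k=p_k^{-1/3}P_k.$$

Since $\min_iL(i)\le L(k)=P_k$, this contradicts (6). △

**Proof of the Corollary.** By (14),

$$1\le U_k/\sqrt{w_k\ell_k}\asymp1+\kappa_k^{1/4}.$$

If $\kappa_k$ is unbounded, Theorem 1(a) gives $c(P)=\infty$. If it is bounded, then $G_k^2/P_k^2=\kappa_k/\log(em_k)\to0$, as is seen by treating $m_k\le\sqrt{\ell_k}$ and $m_k>\sqrt{\ell_k}$ separately. Theorem 1(a) then gives the stated finite value of $c(P)$.

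By Lemma 1, $a\le\sqrt{2I(a)}+2$. The Cauchy–Schwarz inequality, (4), and (11) give

$$U_k\le\sqrt{w_k\ell_k}+2\sum_{j\le k}s_j\le(1+C\sqrt{\kappa_k})\sqrt{w_k\ell_k}.$$

Thus $\kappa_k\to0$ implies $c(P)=1$.

Conversely, let $\kappa_k\ge\kappa_0>0$ for infinitely many $k$. Put $\bar a=2\sqrt{D/\kappa_0}$ and $\beta=\min\{2,q(\bar a)^{-1/2}\}>1$. For these $k$, the numbers $a_j=\beta s_j\sqrt{\ell_k/w_k}$ do not exceed $\bar a$. By (12) they are feasible in (5) with $t=\ell_k/2$. So $U_k\ge\beta\sqrt{w_k\ell_k}$, and $c(P)>1$.

Now let $\kappa_k\to\kappa\in(0,\infty)$. Fix $y>0$, and put $a_j=A(ys_j/s_k)$ and $v_j=\sqrt{w_j/w_k}$. We claim that

$$\frac1{2m_k}\sum_{j\le k}I(a_j)\to\int_0^1I(A(yv))\frac{dv}v,\qquad\frac1{2m_ks_k}\sum_{j\le k}s_ja_j\to\int_0^1A(yv)\,dv. \tag{21}$$

Note that $s_j/s_k=v_j\sqrt{m_k/m_j}$. Fix $\eta>0$. Uniformly over $v_j>\eta$, we have $m_j\sim m_k$ and $v_j-v_{j-1}\sim v_j/(2m_k)$. So these terms are asymptotically Riemann sums for the integrals over $(\eta,1)$.

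For the other terms, we allow the constants to depend on $y$ and on the grid. We have

$$m_k/m_j\le C\ell_k/\ell_j\le C(1+2\log(1/v_j)).$$

The $a_j$ are bounded, so Lemma 1 gives $a_j\le C(s_j/s_k)^{1/3}$. Using $v_j-v_{j-1}\ge v_j/(2m_j)$, we get

$$I(a_j)+s_ja_j/s_k\le C(s_j/s_k)^{4/3}\le Cv_j\le Cm_k(v_j-v_{j-1}).$$

The terms with $v_j\le\eta$ therefore contribute $O(\eta)$, and (21) follows.

The sums in (21) increase in $y$. Their limits are continuous and strictly increasing from $0$ to $\infty$. By Lemma 2, the maximizer in $U_k$ corresponds to the value of $y$ at which the first normalized sum equals $1/(4\kappa_k)$. This value converges to the root in (7). Since $m_ks_k=\sqrt{\kappa_kw_k\ell_k}$, the second limit gives (7). △

**Proof of Theorem 2.** Take $k$ with $\rho=B_k+U_k=\rho(\theta)$. For $|\varphi_j|\le1$,

$$\Big|\sum_j\varphi_j(\hat S_j-S_j)\Big|\le B_{\hat K}+\Big|\sum_{j\le\hat K}\varphi_js_j\xi_j\Big|.$$

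By (18), the first term has mean at most $\rho+C\omega(\rho)$.

Let $\zeta_n$ be the maximum of $|\sum_{j\le i}\varphi_js_j\xi_j|$ over the indices with $\lfloor\ell_i\rfloor=n$. These indices have $w_i<e^n$, so (10) gives $\mathbf P_\theta\{\zeta_n>ye^{n/2}\}\le2e^{-y^2/2}$. By Lemma 5 with $p=0$, the second term has mean at most $C\omega(\rho)$, uniformly in $\varphi$. This proves (9). △

**Proof of Theorem 3.** For $\ell_k<256$ the claim is trivial with $C\ge4$. Otherwise we use the prior of Lemma 6. Write $U=U_k(t)$ and $\|\tilde S\|^2=\sum_{j\le k}\tilde S_j^2$.

Khintchine's inequality states that $\mathbf E|\sum\varphi_jx_j|\ge(\sum x_j^2/3)^{1/2}$ for independent random signs. Applying it at $\theta=0$ gives

$$\mathbf E_0\|\tilde S\|\le\sqrt3\,R(\tilde S,0)\le\sqrt3\exp\sqrt{\ell_k}.$$

Let $\mathcal A=\{\|\tilde S\|>\sqrt{w_k}/\ell_k\}$. Markov's inequality and Lemma 6 give $\mathbf Q(\mathcal A)\le C\ell_k^{-1/2}$.

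The posterior mean of $\varphi_j$ is $\tau_j=\tanh(a_jZ_j)$. By (4) and (11), $k\le Dm_k\ell_k$. Hence Lemma 1 and (14) give

$$\mathbf E_{\mathbf Q}\|\tau\|^2=\sum_{j\le k}q(a_j)\le\sum_{j\le k}u(a_j)\le\sqrt{8tk}\le C\sqrt{\ell_k}\,\frac{U^2}{w_k}.$$

At the point $\theta^\varphi$, take the functional with coefficients $\varphi_1,\dots,\varphi_k,0,0,\dots$. Its value is $U$. Therefore

$$\begin{aligned}
\max_\varphi R(\tilde S,\theta^\varphi)&\ge\mathbf E_{\mathbf Q}\mathbf 1_{\mathcal A^c}\Big(U-\sum_{j\le k}\varphi_j\tilde S_j\Big)=\mathbf E_{\mathbf Q}\mathbf 1_{\mathcal A^c}\Big(U-\sum_{j\le k}\tau_j\tilde S_j\Big)\\
&\ge U\,\mathbf Q(\mathcal A^c)-\frac{\sqrt{w_k}}{\ell_k}\,\mathbf E_{\mathbf Q}\|\tau\|\ge(1-C\ell_k^{-1/2})U.
\end{aligned}$$

The bound $U\ge(1-2\ell_k^{-1/4})U_k$ from Lemma 6 completes the proof. △
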